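# POISSON STATISTICS OF TRANSMISSION EIGENVALUES AND THE DENSITY OF OPEN CHANNELS IN A WIDE RANDOM SLAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission through a two-dimensional Anderson slab of fixed thickness $L\ge2$ is studied as its width $W$ tends to infinity. The site potentials are independent, with a common bounded and compactly supported density, and each boundary site has its own single-mode lead. For any strength of disorder we prove that the transmission eigenvalues have local Poisson statistics. Their density is finite at every point, including full transmission, where the bimodal law diverges. If the slab is thick enough and the density of the potential is bounded below near a value inside the band, then $W$ times the smallest reflectance has an exponential limit law.

---

The statistics of waves transmitted through a lossless random medium are governed by the eigenvalues $\tau_\alpha$ of $t^\dagger t$, where $t$ is the transmission matrix. Two properties of these eigenvalues underlie most of the theory. They repel each other, which explains universal conductance fluctuations [1,2]. Their mean density in a diffusive sample of conductance $g$ is bimodal [3],

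$$\frac{g}{2\tau\sqrt{1-\tau}},\tag{1}$$

and the divergence at $\tau=1$ is formed by the open channels.

Kogan and Kaveh [4] used these properties to derive the intensity distributions of Nieuwenhuizen and van Rossum [5]. They wrote $\tau=1/\cosh^2(\nu/2)$, replaced the "charges" $\nu$ by a crystal lattice, and assumed isotropic eigenvectors. They remarked that isotropy must fail beyond quasi-1D, whereas the eigenvalue distribution might hardly feel the dimensionality. To leading order in the diffusion approximation, Eq. (1) does hold in any geometry [6,7]. Local statistics are known rigorously for the isotropic ensemble without time-reversal symmetry [8].

The closest work on wide slabs is that of Yılmaz, Hsu, Yamilov and Cao [9], who found numerically that the eigenchannels are localized along the slab. For energy levels, localization leads to Poisson statistics [10–12]. Those proofs use a monotone dependence on the random variables, which transmission eigenvalues lack, and they have no counterpart of the edge $\tau=1$.

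In this paper we determine the local statistics of the transmission eigenvalues of a wide slab, at this edge as well as in the bulk. We show that the crystal is replaced by an ideal gas and that the divergence in Eq. (1) is cut off.

Consider the lattice wave equation

$$\phi(x+1,y)+\phi(x-1,y)+\phi(x,y+1)+\phi(x,y-1)+V(x,y)\phi(x,y)=0\tag{2}$$

for $1\le x\le L$ and $y\in\mathbb Z_W$. We call a set $\{y=\mathrm{const}\}$ a column, and the periodic slab a ring. The energy is included in $V$. The variables $V(x,y)$ are independent, with a common bounded density supported in a compact interval $\mathcal C$.

Each site on the two faces is attached to a single-mode lead with coupling $\gamma>0$. Put

$$q=\gamma^{1/2}\phi(1,\cdot),\quad p=\gamma^{-1/2}\phi(0,\cdot),\qquad q'=\gamma^{-1/2}\phi(L+1,\cdot),\quad p'=\gamma^{1/2}\phi(L,\cdot).$$

The right- and left-moving amplitudes are $q\pm ip$ on the left face and $q'\pm ip'$ on the right face. Thus $t$ maps $q+ip$ to $q'+ip'$ for the solutions with $q'=ip'$.

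The transfer matrix $R:(q,p)\mapsto(q',p')$ is real and symplectic with respect to $J(q,p)=(-p,q)$. Its polar decomposition gives

$$t=u\,\tau^{1/2}v,\qquad \tau_\alpha=1/\cosh^2(\nu_\alpha/2),\qquad \nu_\alpha\ge0,$$

with $u,v$ unitary. Identify the real vector $w=(q,p)$ with $q+ip$, and put $Q=R^TR$. The orthonormal eigenchannels $w_\alpha$ of $t^\dagger t$ then satisfy

$$Qw_\alpha=e^{\nu_\alpha}w_\alpha,\qquad QJw_\alpha=e^{-\nu_\alpha}Jw_\alpha .\tag{3}$$

The center $y_\alpha$ is a point where $|w_\alpha(y)|$ is maximal.

The operators $Q$ and $\Theta=(t^\dagger t)^{-1}=(Q+Q^{-1}+2)/4$ are bounded, have finite range in $y$, and depend locally on $V$. Hence all charges are below a constant $\nu_*$. Moreover, the measure $\mu_W=W^{-1}\mathbb E\sum_\alpha\delta_{\tau_\alpha}$ converges weakly to the mean spectral measure $\mu$ of $t^\dagger t$ at one site of the infinite slab.

**Theorem 1.** *Let $L\ge2$ and $\gamma>0$.*

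*(a) The distribution function of $\mu$ has a finite derivative $\rho(\tau_0)$ at every $\tau_0\in(0,1]$, one-sided at $\tau_0=1$. Thus $\mu=\rho\,d\tau$ and*

$$\mu([1-\epsilon,1])=\rho(1)\,\epsilon+o(\epsilon).$$

*(b) For every $\tau_0\in(0,1]$, the points $\big(W(\tau_\alpha-\tau_0),\,y_\alpha/W\big)$ converge in law, as $W\to\infty$, to a Poisson process of constant intensity $\rho(\tau_0)$ on $I_0\times\mathbb R/\mathbb Z$. Here $I_0=\mathbb R$ if $\tau_0<1$, and $I_0=(-\infty,0]$ if $\tau_0=1$.*

**Theorem 2.** *Suppose also that the density of $V$ is bounded below near some $V_0$ with $|V_0|<4$, and that $L\ge L_0(V_0,\gamma)$. Then $\rho(1)>0$, and for $a\ge0$*

$$\lim_{W\to\infty}\mathbb P\big(W(1-\tau_{\max})>a\big)=e^{-\rho(1)a}.$$

The condition $|V_0|<4$ places the energy inside the band of the clean lattice. The threshold $L_0$ does not depend on the strength of the disorder. Below, $C$ and $c$ denote positive constants independent of the width, and $\|\cdot\|$ is the $\ell^2$ norm.

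We begin by turning Eq. (3) into a recursion along the slab. We use two copies of the medium, coupled only on the faces, as in Nazarov's method [6]. Given $w$, take the two real solutions of Eq. (2) with left data $w$ and $Jw$. Let $\psi=\mathcal Ew$ be this pair, restricted to $1\le x\le L$, and put

$$j_\nu=\begin{pmatrix}0&-e^{\nu}\\ e^{-\nu}&0\end{pmatrix}.$$

On the left face the pair obeys $\psi(0,\cdot)=\gamma j_0\psi(1,\cdot)$. On the right face, $\psi(L+1,\cdot)+\gamma j_\nu\psi(L,\cdot)$ equals, up to an invertible $2\times2$ matrix, the vector

$$(JR-e^\nu RJ)w=RJ(Q-e^\nu)w.$$

Regard $\psi(y)$ as a vector in $\mathbb R^L\otimes\mathbb R^2$ and define

$$\mathcal H_\nu\psi(y)=\psi(y+1)+\psi(y-1)+K_y\psi(y),$$

$$K_y=(\Delta+V(\cdot,y))\otimes1+\gamma P_1\otimes j_0-\gamma P_L\otimes j_\nu .$$

Here $\Delta$ is the adjacency matrix of $\{1,\dots,L\}$ and $P_x$ projects on the site $x$. For $\psi=\mathcal Ew$ we obtain

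$$\|\psi\|\asymp\|w\|,\qquad \|\mathcal H_\nu\psi\|\asymp\|(Q-e^\nu)w\|,\qquad c|w(y)|\le|\psi(y)|\le C\|w\|_\infty .\tag{4}$$

Every solution of $\mathcal H_\nu\psi=0$ has the form $\mathcal Ew$, because the row $x=1$ determines the others. For $\Psi_y=(\psi(y),\psi(y-1))$ this equation reads

$$\Psi_{y+1}=M_y\Psi_y,\qquad M_y=\begin{pmatrix}-K_y&-1\\1&0\end{pmatrix}.$$

Let $\eta=1\otimes\sigma_x$, where $\sigma_x$ is the Pauli matrix. Since $\eta K_y$ is symmetric, $M_y$ preserves the form

$$\Omega((a,b),(a',b'))=a^T\eta b'-b^T\eta a'.$$

There are two cases.

- If $\nu>0$, put $\mathbb F=\mathbb R$, $\omega=\Omega$ and $G_\nu=\mathrm{Sp}(4L,\mathbb R)$.
- If $\nu=0$, identify $\mathbb R^2$ with $\mathbb C$, so that $j_0=i$. Then $K_y$ is complex symmetric, $\mathcal EJ=-i\mathcal E$, and $\Omega=\operatorname{Im}\omega$ for the complex form $\omega=a^Tb'-b^Ta'$. Put $\mathbb F=\mathbb C$ and $G_0=\mathrm{Sp}(2L,\mathbb C)$.

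In both cases $M_y\in G_\nu$. The product $\Phi_k=M_k\cdots M_1$ is a polynomial map from the potentials, $\mathbb R^{kL}$, to $G_\nu$. We call a point *regular* if this map is a submersion there. Part (a) of the next lemma is in the spirit of Ref. 13, and the smoothing argument in part (b) follows Ref. 14.

**Lemma 1.** *Fix $\nu\ge0$.*

*(a) The support of $M_y$ generates a Zariski dense subgroup of the real algebraic group $G_\nu$.*

*(b) There is $m$ such that, for $k\ge m$, almost every point is regular and the image of Lebesgue measure on $\mathcal C^{kL}$ under $\Phi_k$ has a bounded density with respect to Haar measure.*

*Proof.* (a) The Zariski closure $\Gamma$ contains $M_y$ for all real values of the potentials. Put

$$U(S)=\begin{pmatrix}1&S\\0&1\end{pmatrix},\qquad U^-(S)=\begin{pmatrix}1&0\\S&1\end{pmatrix},\qquad I=U(-1)U^-(1)U(-1).$$

Then $M_y=U(-K_y)I$. The quotients $M'M^{-1}$ and $M^{-1}M'$ give $U(S)$ and $U^-(S)$ for all $S$ in the span of the $P_x\otimes1$. Hence $I$ and $U(K_y)$ lie in $\Gamma$.

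The set $\mathcal A=\{S:U(S)\in\Gamma\}$ is a linear space, and conjugation by $I$ gives $U^-(\mathcal A)\subset\Gamma$. A double commutator in the Lie algebra shows that $\mathcal A$ is closed under the triple product $SS'S''+S''S'S$.

Triple products of $K_y$ with the $P_x\otimes1$ produce $P_1\otimes j_0$, $P_L\otimes j_\nu$ and $(E_{x,x+1}+E_{x+1,x})\otimes1$, where the $E_{xx'}$ are matrix units. Here we use $L\ge2$. So $\mathcal A$ contains the matrices of adjacent transpositions, and is therefore invariant under permutations of the sites. It thus contains $P_x\otimes a$ for all $x$ and all $a$ in the span of $1,j_0,j_\nu$.

For $x\neq x'$ put $F(b)=E_{xx'}\otimes b+E_{x'x}\otimes\sigma_xb^T\sigma_x$. Then $F(1)\in\mathcal A$, and the triple product of $P_x\otimes a$, $1$ and $F(b)$ is $F(ab)$. If $\nu>0$, the matrices $a$ are all those with $\sigma_xa$ symmetric, and they generate all real $2\times2$ matrices. So $\mathcal A$ contains every $S$ with $\eta S$ symmetric. If $\nu=0$, we obtain every complex symmetric $S$. In both cases $U(\mathcal A)$ and $U^-(\mathcal A)$ generate $G_\nu$.

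(b) Choose $k$ and a point at which the rank of $d\Phi_k$ is the largest possible. Let $\mathfrak h$ be the image of $d\Phi_k\,\Phi_k^{-1}$ at that point. For any nonempty product $\Phi'$ of further matrices, the corresponding image at $\Phi'\Phi_k$ contains $\mathrm{Ad}(\Phi')\mathfrak h$, and so equals it.

This image also contains the generator $X$ of $U(sP_1\otimes1)$, which comes from the last factor. Hence $\mathfrak h$ contains the span of all $\mathrm{Ad}(\Phi')^{-1}X$. By (a), this span is a nonzero ideal of the simple Lie algebra of $G_\nu$. So the point is regular, and therefore almost every point is regular.

Choose $\dim G_\nu$ coordinates in which the Jacobian $\mathcal J$ of $\Phi_k$ is a nonzero polynomial. We use the Remez inequality [15]: on a cube, a polynomial $P$ of bounded degree satisfies $|P|\le\varepsilon\sup|P|$ on a set of measure at most $C\varepsilon^c$.

With the other coordinates fixed, Bézout's theorem bounds the number of nondegenerate preimages of a point. Splitting according to whether $|\mathcal J|\le\varepsilon$, we see that the preimage of a set $E$ has measure at most $C\varepsilon^c+C|E|/\varepsilon$. Optimizing over $\varepsilon$ gives the bound $C|E|^{c'}$. The image measure therefore has a density in $L^p$ for some $p>1$. By Young's inequality, a finite convolution power of this density is bounded. Further factors preserve both conclusions. ∎

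We now need the theorem of Goldsheid and Margulis, in the form of Theorem 10.9 of Benoist and Quint [16]. It states that a compactly supported, Zariski dense random walk on a connected real semisimple algebraic group has its Lyapunov vector in the open Weyl chamber. Let $s_{2L}$ denote the $2L$-th largest singular value of a real $4L\times4L$ matrix. The theorem and Lemma 1 give, for every $\nu\ge0$,

$$\lim_{k\to\infty}k^{-1}\,\mathbb E\log s_{2L}(\Phi_k)>0 .\tag{5}$$

Put $\Phi^+=M_{y+r-1}\cdots M_y$ and $\Phi^-=(M_{y-1}\cdots M_{y-r})^{-1}$. Call the column $y$ *$r$-good at $\nu$* if

$$|\xi|^2<e^{-c_0r}\big(|\Phi^+\xi|^2+|\Phi^-\xi|^2\big)\qquad\text{for all }\xi\ne0,\tag{6}$$

and *$r$-bad* otherwise.

**Lemma 2.** *For some $c_0>0$, the probability of being $r$-bad at $\nu$ is at most $Ce^{-c_0r}$, uniformly in $\nu\in[0,\nu_*]$.*

*Proof.* By compactness it suffices to consider $\nu$ near a given $\nu_0$. In this proof, Lagrangian subspaces are real and refer to $\Omega$.

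First, any two Lagrangians $\Lambda,\Lambda'$ can be made transversal by an element of $G_0$. Move $\Lambda$ by $G_0$ so that $\dim(\Lambda\cap\Lambda')$ is minimal, and suppose that $0\ne\xi\in\Lambda\cap\Lambda'$. For $X$ in the Lie algebra of $G_0$, the dimension of $e^{sX}\Lambda\cap\Lambda'$ is constant for small $s$. So there is a smooth curve $\xi(s)\in\Lambda$ through $\xi$ with $e^{sX}\xi(s)\in\Lambda'$. Differentiation gives $\Omega(\xi,X\xi)=0$. This is impossible, because $\omega(\xi,X\xi)$ takes all complex values as $X$ varies.

Let $\theta(\Lambda,\Lambda')$ be the least distance from a unit vector of $\Lambda$ to $\Lambda'$. For orthonormal frames $F,F'$ of these spaces, consider the polynomial $\det[\Phi_mF,F']$ in the potentials. Its modulus is at most $C\theta(\Phi_m\Lambda,\Lambda')$. At $\nu_0$ it is not identically zero, by the preceding paragraph and Lemma 1. Compactness and the Remez inequality give

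$$\mathbb P\big(\theta(\Phi_m\Lambda,\Lambda')\le\varepsilon\big)\le C\varepsilon^c,\tag{7}$$

uniformly in $\Lambda$, $\Lambda'$ and $\nu$ near $\nu_0$.

By the polar decomposition, each symplectic $\Phi$ has a Lagrangian $\Lambda(\Phi)$ such that

$$|\Phi\xi|\ge s_{2L}(\Phi)\operatorname{dist}(\xi,\Lambda(\Phi)).\tag{8}$$

Let $\lambda(\Phi,\Lambda)$ be the minimum of $|\Phi\xi|$ over unit vectors of $\Lambda$. Equations (7) and (8) give

$$\mathbb E\log\lambda(\Phi_{k+m},\Lambda)\ge\mathbb E\log s_{2L}(\Phi_k)-C.$$

By Eq. (5) and continuity, we can fix $k$ so that the right side is at least $1$ for all $\nu$ near $\nu_0$. The logarithm is bounded, so $\mathbb E\,\lambda(\Phi_{k+m},\Lambda)^{-a}\le e^{-a/2}$ for a small $a>0$ and all $\Lambda$. Now use

$$\lambda(\Phi'\Phi,\Lambda)\ge\lambda(\Phi',\Phi\Lambda)\,\lambda(\Phi,\Lambda),\qquad s_{2L}\ge\lambda .$$

Iteration and Markov's inequality yield $\mathbb P(s_{2L}(\Phi_r)\le e^{c_1r})\le Ce^{-c_1r}$ for some $c_1>0$.

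Write $\Phi^+=\Phi'\Phi''$, where $\Phi''$ has $m$ factors. The matrices $\Phi^-,\Phi'',\Phi'$ are independent, and inversion preserves their singular values. Outside an event of probability $Ce^{-cr}$,

$$s_{2L}(\Phi^-),\ s_{2L}(\Phi')\ge e^{c_1(r-m)},\qquad \theta:=\theta\big(\Phi''\Lambda(\Phi^-),\Lambda(\Phi')\big)\ge e^{-c_1r/2}.$$

For every $\xi$ we have

$$|\xi|\le C\theta^{-1}\big[\operatorname{dist}(\xi,\Lambda(\Phi^-))+\operatorname{dist}(\Phi''\xi,\Lambda(\Phi'))\big].$$

Together with Eq. (8), this gives Eq. (6) for large $r$. ∎

From now on fix $\tau_0\in(0,1]$ and its charge $\nu_0$, increasing $\nu_*$ if necessary. The symbols $\mathbb F$, $\omega$ and $m$ refer to $\nu_0$. Put $n=\dim_{\mathbb R}\mathbb F$. A window of size $\epsilon$ around $\tau_0$ corresponds to a window of size $\delta=\epsilon^{1/n}$ around $\nu_0$, since $1-\tau\sim\nu^2/4$ near $\nu=0$. For smooth, compactly supported $\varphi\ge0$, write $\varphi_\epsilon(\tau)=\varphi((\tau-\tau_0)/\epsilon)$.

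The next lemma gives the amount of localization that we need. Its endpoint argument is taken from Macera and Sodin [17].

**Lemma 3.** *In a ring of $N$ columns, for large $r$ and with probability at least $1-CN^2e^{-cr}$,*

$$|w_\alpha(y)|\le Ce^{-cr}\qquad\text{for all }\alpha\text{ and all }y\text{ with }\operatorname{dist}(y,y_\alpha)\ge2r.\tag{9}$$

*Moreover, for small $\epsilon$,*

$$|\mu_N(\varphi_\epsilon)-\mu(\varphi_\epsilon)|\le C\epsilon^{-1}e^{-cN}.\tag{10}$$

*Proof.* By Sylvester's criterion, Eq. (6) is a system of $4L$ strict polynomial inequalities in $e^\nu$, of degree $O(r)$. The values of $\nu$ at which a column is $r$-bad therefore form at most $Cr$ closed intervals. Two such sets can meet only if an endpoint of one lies in the other.

For columns at distance at least $2r$ these sets are independent. By Lemma 2 they meet with probability at most $Cre^{-c_0r}$. By Eq. (4), the center $y_\alpha$ is $r$-bad at $\nu_\alpha$ when $r$ is large. Outside the exceptional events, all columns at distance at least $2r$ from it are thus $r$-good at $\nu_\alpha$. This gives Eq. (9).

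Next build the ring from $N$ columns of the infinite slab, centered at $0$. The operators $\Theta_N$ and $\Theta_\infty$ act differently only near the seam. Equation (9) with $r=\lfloor N/10\rfloor$ gives

$$\mathbb E\sum_\alpha|w_\alpha(0)||w_\alpha(y)|\le Ce^{-cN}$$

for $y$ near the seam. Duhamel's formula then gives

$$\mathbb E\,|e^{is\Theta_N}(0,0)-e^{is\Theta_\infty}(0,0)|\le C|s|e^{-cN}.$$

As a function of $1/\tau$, $\varphi_\epsilon$ has a Fourier transform whose first absolute moment is $O(1/\epsilon)$. Equation (10) follows. ∎

We come to the estimate that replaces monotonicity. The potentials cannot push a charge in a definite direction. Lemma 1, however, lets us insert arbitrary symplectic transvections into the recursion, and these can. At $\nu_0=0$ their parameters are complex.

**Lemma 4.** *In a ring choose $b$ disjoint blocks, each of between $m$ and $2m$ consecutive columns, with first columns $y_1,\dots,y_b$. Fix the potentials outside the blocks. Let those inside be independent, with a common bounded density on $\mathcal C$. Let $d\in\{1,2\}$ and $D\ge1$. The probability that there is a $d$-dimensional $\mathbb F$-space of functions $\psi$ with*

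$$\|\mathcal H_{\nu_0}\psi\|\le\delta\|\psi\|,\qquad\|\psi\|^2\le D\sum_{k=1}^b|\Psi_{y_k}|^2$$

*is at most $Cb^d(bD\delta)^{nd}$.*

*Proof.* Cut the rest of the ring into single columns, and number all the pieces cyclically. Let $A_k$ be the transfer matrix of piece $k$ at $\nu_0$, and let $\xi_k$ be the value of $\Psi$ at its first column. Put $\zeta_k=\xi_{k+1}-A_k\xi_k$. Then $\|\xi\|\le C\|\psi\|$ and $\|\zeta\|\le C\delta\|\psi\|$.

Consider the $O(b)$ functionals $\omega(e,\xi_k)$, where $k$ runs over the blocks and $e$ over a fixed basis. Choose $d$ of them, $l_1,\dots,l_d$, whose determinant on our space is maximal. Cramer's rule gives, on this space,

$$\|\xi\|+\delta^{-1}\|\zeta\|\le C\sqrt{bD}\,\max_i|l_i(\xi)|.\tag{11}$$

There are at most $Cb^d$ choices of functionals. For a fixed choice, the existence of a $d$-dimensional space of sequences $\xi$ satisfying Eq. (11) is an event that depends only on the matrices $A_k$.

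Suppose $l_i(\xi)=\omega(e_i,\xi_{k_i})$, and define $T_i(z)\xi=\xi+z\,\omega(e_i,\xi)e_i$ for $z\in\mathbb F$. These maps lie in $G_{\nu_0}$ and satisfy

$$\omega(T_i(z)\xi,T_i(z')\xi')-\omega(\xi,\xi')=(z-z')\,\omega(e_i,\xi)\,\omega(e_i,\xi').\tag{12}$$

By Lemma 1 and the invariance of Haar measure, the law of $A_{k_i}$ is dominated by a constant times the law of $A'T_i(z_i)$. Here $A'$ is Haar distributed on a fixed compact set, and $z_i$ is independent of it and uniform in the unit ball of $\mathbb F$.

If $k_1=k_2$, we use $A'T_2(z_2)T_1(z_1)$ instead, and replace $l_2$ by $l_2+z_1\omega(e_2,e_1)l_1$. This changes only the constant in Eq. (11).

Fix everything except the $z_i$, and suppose that the event holds both at $z$ and at $z'$. In the two corresponding spaces choose $\xi$ and $\xi'$ on which $l_i=1$ and the other functional, if there is one, vanishes. The increments of $\omega(\xi_k,\xi'_k)$ sum to zero around the ring. By Eq. (12),

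$$|z_i-z_i'|\le C\big(\|\zeta\|\|\xi'\|+\|\xi\|\|\zeta'\|\big)\le CbD\delta .$$

So the admissible $z$ form a set of measure at most $C(bD\delta)^{nd}$. ∎

In particular, for a ring of $N\ge m$ columns,

$$\mathbb P(\text{at least two charges lie within }\delta\text{ of }\nu_0)\le CN^6\delta^{2n}.\tag{13}$$

To see this, partition the ring into blocks. Take the image under $\mathcal E$ of the $\mathbb F$-span of two such eigenchannels. For small $\delta$, Eqs. (3) and (4) give the hypotheses of Lemma 4 with $d=2$, $D=C$, and $C\delta$ in place of $\delta$.

We now show that the density exists. Take one infinite sample, and close its columns $|y|<N/2$ into a ring, where $N=2\lceil\log^2\delta\rceil+1$. For a unit vector $w$ put

$$h_y=(2|w(y)|-\|w\|_\infty)_+,\qquad \chi_y(w)=h_y\Big/\sum_{y'}h_{y'} .$$

These weights are continuous on the unit sphere of $\ell^2$, are independent of the phase of $w$, and sum to $1$.

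If exactly one charge $\nu_\alpha$ of the ring lies within $\delta^{2/3}$ of $\nu_0$, set $Z_y=\varphi_\epsilon(\tau_\alpha)\chi_y(w_\alpha)$. Otherwise set $Z_y=0$. Translation invariance and Eqs. (10) and (13) give, for each fixed $y$,

$$\mu(\varphi_\epsilon)=\mathbb EZ_y+o(\epsilon).\tag{14}$$

Fix a finite interval $B$ of columns. We need a bound on the tails of eigenchannels that does not involve the potentials in $B$. Put $r(y)=\lceil8c_0^{-1}\log(2+|y|)\rceil$. Choose a constant $y_0$ so that the $r(y)$-neighborhood of $y$ avoids $B$ whenever $|y|\ge y_0$.

Let $Y\ge y_0$ be the least number such that, in all sufficiently large rings of our family, every column with $|y|>Y$ is $r(y)$-good at $\nu_0$. The status of a column depends on $N$ only within $O(\log N)$ of the seam. Lemma 2 therefore gives $\mathbb P(Y>k)\le Ck^{-6}$. Also, $Y$ does not depend on the potentials in $B$.

When $\nu$ moves by at most $\delta^{2/3}$, the matrices $\Phi^\pm$ move by at most $C^{r(y)}\delta^{2/3}\le1$. By Eqs. (4) and (6), every eigenchannel with $|\nu-\nu_0|\le\delta^{2/3}$ therefore satisfies

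$$|w(y)|\le C|y|^{-4}\|w\|_\infty\qquad(|y|>Y).\tag{15}$$

By Eq. (5) and the Oseledets theorem, almost every configuration outside $B$ defines two $\mathbb F$-Lagrangian subspaces $\Lambda_-$ and $\Lambda_+$. They consist of the data, at the left and right ends of $B$, of the solutions at $\nu_0$ that decay exponentially away from $B$. All other solutions grow exponentially. Let $\mathbf V$ denote the potentials in $B$, and $\Phi_B(\mathbf V)$ the transfer matrix of $B$ at $\nu_0$.

**Lemma 5.** *Let $f(\mathbf V)\ge0$ be continuous, with compact support in the regular points of the interior of $\mathcal C^{|B|L}$. For almost every configuration outside $B$,*

$$\lim_{\epsilon\to0}\epsilon^{-1}\int f Z_y\,d\mathbf V=\kappa_y\int_{I_0}\varphi,$$

*where $\kappa_y<\infty$ does not depend on $\varphi$. If $f>0$ at some point where $\Phi_B\Lambda_-\cap\Lambda_+\ne\{0\}$, then $\kappa_y>0$ for some $y$.*

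*Proof.* In this proof, constants may depend on the outside configuration. Near a regular point, $\Phi_B\Lambda_-$ is the graph over $\Lambda_+$ of an $\mathbb F$-symmetric matrix $S(\mathbf V)$, and $\mathbf V\mapsto S$ is a submersion. By a partition of unity, we may assume that $f$ is supported in a chart whose coordinates include the entries of $S$.

Write $S=O\operatorname{diag}(\sigma,\sigma_2,\dots)O^T$ with $|\sigma|\le|\sigma_2|\le\cdots$. For $n=1$, $O$ is orthogonal and the entries are real. For $n=2$, $O$ is unitary and the entries are nonnegative. The classical Jacobians [18] are, respectively,

$$\prod_{i<j}|\sigma_i-\sigma_j|\qquad\text{and}\qquad\prod_i\sigma_i\prod_{i<j}|\sigma_i^2-\sigma_j^2|,$$

where $\sigma_1=\sigma$. Denote all coordinates other than $\sigma$ by $\varsigma$. Then

$$d\mathbf V=|\sigma|^{n-1}\,\mathsf j(\sigma,\varsigma)\,d\sigma\,d\varsigma ,$$

where $\mathsf j$ is bounded on the support of $f$ and has a positive limit as $\sigma\to0$, for almost every $\varsigma$.

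We first claim that any charge $\nu$ within $\delta^{2/3}$ of $\nu_0$ satisfies

$$|\sigma|\le C|\nu-\nu_0|+o(\delta).\tag{16}$$

Let $\Psi_-$ and $\Psi_+$ be the data of its eigenchannel at the two ends of $B$. By Eq. (15), the unit vector $w$ has mass at least $c$ in a fixed interval, so $|\Psi_-|\ge c$.

Sum the increments of $\omega(\Psi_y,\Xi_y)$ from the right end of $B$ to the seam, where $\Xi$ is any decaying solution at $\nu_0$ with unit data. The sum is $O(|\nu-\nu_0|)$, and the term at the seam is $O(e^{-cN})=o(\delta)$. Since $\Lambda_+$ is Lagrangian, $\operatorname{dist}(\Psi_+,\Lambda_+)$ is bounded by the right side of Eq. (16). The same holds for $\operatorname{dist}(\Psi_-,\Lambda_-)$ and for $|\Psi_+-\Phi_B\Psi_-|$. As $|\sigma|\asymp\theta(\Phi_B\Lambda_-,\Lambda_+)$, the claim follows.

Now put $\sigma=\delta z$. By Eq. (16), $Z_y$ vanishes unless $|z|\le C$. Fix $z\ne0$ and $\varsigma$ with $\sigma_2\ne0$. Then

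$$\mathbf V=\mathbf V_*+\delta z\dot{\mathbf V}+o(\delta).$$

Let $Q_*$ be the operator $Q$ of the infinite slab at $\mathbf V_*$. The $\ell^2$ kernel of $Q_*-e^{\nu_0}$ corresponds to $\ker S(\mathbf V_*)$. It is therefore one-dimensional over $\mathbb F$, spanned by an exponentially decaying unit vector $w_*$.

Truncating $w_*$ shows that the ring has a charge within $O(\delta)$ of $\nu_0$. By Eq. (15), the eigenchannels with charges within $\delta^{2/3}$ of $\nu_0$ are precompact in $\ell^2$ as $\delta\to0$, and their limit points lie in that kernel. By orthogonality, there is exactly one such charge $\nu$ for small $\delta$. Its eigenchannel $w$ tends to $w_*$ up to a phase.

Let $\Pi$ be the projection on the kernel, and let $\dot Q$ be the derivative of $Q$ along $\dot{\mathbf V}$. Projecting the eigenvalue equation gives

$$(e^\nu-e^{\nu_0})\Pi w=\delta z\,\Pi\dot Qw+o(\delta).$$

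For $n=1$, $e^{-\nu_0}\Pi\dot Q\Pi$ is a number $a$. For $n=2$, differentiating $QJQ=J$ shows that $\Pi\dot Q\Pi$ anticommutes with $J$. Its eigenvalues are then $\pm a$ with $a\ge0$, and we recall that $\nu\ge0$. In both cases

$$(\nu-\nu_0)/\delta\to az,$$

where $a=a(\varsigma)$. Equation (16) gives $|a|\ge c$.

Consequently $(\tau-\tau_0)/\epsilon$ tends to $-c_2(az)^n$, with a constant $c_2>0$ depending only on $\nu_0$. Dominated convergence and integration over $z$ give the assertion, with

$$\kappa_y=\frac1{nc_2}\int f(0,\varsigma)\,\mathsf j(0,\varsigma)\,|a|^{-n}\chi_y(w_*)\,d\varsigma .$$

The last statement of the lemma follows from $\sum_y\chi_y=1$. ∎

*Proof of Theorem 1(a).* Take $B=B_1\cup B_2$, where $B_1=[-m,-1]$ and $B_2=[0,m-1]$. Suppose $Z_0\ne0$. Then $|\nu-\nu_0|\le C\delta$ and $|w(0)|\ge\|w\|_\infty/2$. By Eq. (15),

$$\|\psi\|^2\le CY|\Psi_y|^2\qquad\text{for }y=-m\text{ and for }y=0.$$

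Apply Lemma 4 with $b=d=1$ and the uniform law. Whatever the potentials in the other half of $B$,

$$\int Z_0\,d\mathbf V_{B_i}\le CY^n\epsilon\qquad(i=1,2).\tag{17}$$

Approximate the joint density of the potentials in $B_i$, to accuracy $\varepsilon'$ in $L^1$, by a continuous function $f_i\ge0$ with compact support in the regular points of the open cube. Replace the two densities by $f_1$ and $f_2$, one at a time, each time using Eq. (17) in the other block. This changes $\epsilon^{-1}\mathbb EZ_0$ by at most $C\varepsilon'\,\mathbb EY^n$.

For $f=f_1f_2$ we may use Lemma 5 and dominated convergence, by Eq. (17). Letting $\varepsilon'\to0$ and using Eq. (14), we obtain

$$\lim_{\epsilon\to0}\epsilon^{-1}\mu(\varphi_\epsilon)=\rho(\tau_0)\int_{I_0}\varphi ,\tag{18}$$

with a finite $\rho(\tau_0)$ independent of $\varphi$. Approximating indicators of intervals from above and below gives the derivative. A monotone function that is everywhere differentiable is absolutely continuous, so $\mu=\rho\,d\tau$. ∎

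*Proof of Theorem 1(b).* We compare with independent subsystems, as in Refs. 10 and 11. Cut the ring into arcs of lengths $N_j$ between $\log^3W$ and $2\log^3W$, and close each arc into a small ring. Put $r=\lceil\log^2W\rceil$ and $\mathcal W=[\tau_0-A/W,\tau_0+A/W]$, with $A$ fixed.

By Eqs. (10) and (18), $\mu_N(\mathcal W)\le C/W$ for the large ring and for all the small ones. With probability tending to one, the following statements hold.

1. In all these rings, eigenchannels are smaller than $W^{-10}$ at distance $2r$ or more from their centers. This is Eq. (9).

2. No eigenchannel with eigenvalue in $\mathcal W$ is centered within $10r$ of a cut. Such a channel would have half its mass within $12r$ of the cut. By translation invariance, the expected total mass of this kind is $O(r/\log^3W)$.

3. No small ring has two eigenvalues in $\mathcal W$. By Eq. (13), this fails with probability $O(W^{-1}\log^{18}W)$.

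Truncate an eigenchannel with eigenvalue in $\mathcal W$ to distance $2r$ from its center. By statements 1 and 2, the result is an approximate eigenvector of $\Theta$, with error $O(W^{-8})$, both in the large ring and in the corresponding small ring.

Consider eigenvalues in the middle half of $\mathcal W$. Each such eigenvalue of the large ring lies within $W^{-6}$ of an eigenvalue of the small ring that contains its center. Two of them cannot be centered in the same arc, by statement 3 and near-orthogonality of the truncated vectors.

Conversely, a truncated eigenchannel of a small ring lies within $O(W^{-2})$ of the span of the large-ring channels whose eigenvalues are within $W^{-6}$ of its own. Channels centered in other arcs have negligible overlap with it. So one of those channels is centered in its arc.

Let $\varphi(\cdot,\cdot)\ge0$ be smooth and supported in $(-A/3,A/3)\times\mathbb R/\mathbb Z$. The number of points in the window is tight. Hence the sums of $\varphi$ over the points of the large ring and over those of the small rings differ by $o(1)$ in probability.

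The small rings are independent. By Eqs. (10), (13) and (18), their Laplace functional is

$$\prod_j\Big[1-\frac{N_j}W\Big(\rho(\tau_0)\int_{I_0}\big(1-e^{-\varphi(a,s_j)}\big)\,da+o(1)\Big)\Big].$$

Here $s_j\in\mathbb R/\mathbb Z$ is the position of arc $j$, and the error is uniform in $j$. The product converges to the Laplace functional of the stated Poisson process. ∎

*Proof of Theorem 2.* By Theorem 1(b), only $\rho(1)>0$ remains to be proved. Take $\nu_0=0$. Let $\mathcal C_0$ be an open interval around $V_0$ on which the density is bounded below. Let $\mathcal S\subset\mathrm{Sp}(2L,\mathbb C)$ consist of all $\Phi_k(\mathbf V)$ with $k\ge1$ and $\mathbf V\in\mathcal C_0^{kL}$ regular. This is an open semigroup.

We first find an element of $\mathcal S$ with a simple eigenvalue of modulus one. Let $K(s)$ and $M(s)$ correspond to a column with potential $V_0+s$ at $x=1$ and $V_0$ elsewhere. Put $\kappa=2\cos\vartheta$ and $U_j=\sin((j+1)\vartheta)/\sin\vartheta$. Then

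$$\det(\kappa+V_0-K(s))=U_L+\gamma^2U_{L-2}-s\,(U_{L-1}+i\gamma U_{L-2}).$$

At $s=0$ this equals $\operatorname{Im}[e^{iL\vartheta}(e^{i\vartheta}+\gamma^2e^{-i\vartheta})]/\sin\vartheta$.

Since $|V_0|<4$, there is a closed interval in $(0,\pi)\setminus\{\pi/2\}$ on which $|V_0+\kappa|<2$. On it, the phase of the bracket is $L\vartheta+O(1)$ in the $C^1$ norm. For $L\ge L_0(V_0,\gamma)$ the interval therefore contains a simple zero.

At this zero $U_{L-2}\ne0$. Otherwise $U_L=0$, and then $\kappa U_{L-1}=U_L+U_{L-2}$ would force two consecutive $U_j$ to vanish. So the root $\kappa(s)$ has a nonreal derivative at $s=0$.

The matrix $M(s)$ has a simple eigenvalue $\lambda(s)$ with $\lambda+\lambda^{-1}=-V_0-\kappa(s)$. It satisfies

$$|\lambda(0)|=1,\qquad\operatorname{Re}\big(\lambda'(0)/\lambda(0)\big)\ne0 .$$

For a large prime $k$, the number $\lambda(0)^k$ is a simple eigenvalue of $M(0)^k$. Its continuation to $M(0)^mM(s)^{k-m}$ has logarithmic derivative $(k-m)\lambda'(0)/\lambda(0)$, so it crosses the unit circle. The crossing persists when $M(0)^m$ is replaced by $\Phi_m$ at a nearby regular point. This gives the required element.

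That element has the form $a_0\oplus A$ in a symplectic splitting $\mathbb C^2\oplus F$, where $a_0$ has eigenvalues of modulus one. Perturb it within $\mathcal S$ so that $a_0$ has finite order and $A$ has no eigenvalue of modulus one. After taking a power, we may assume $1\oplus A\in\mathcal S$. Since $\mathcal S$ is an open semigroup and $\mathrm{SL}(2,\mathbb C)$ is connected, $a\oplus A^k\in\mathcal S$ for all $a$ in any given compact set, once $k$ is large.

Let a hat denote the exterior product of a basis. Let $F^u$ and $F^s$ be the expanding and contracting subspaces of $A$, and put $\varkappa=\det(A|F^u)$. On the $L$-th exterior power, the dominant eigenspace of $1\oplus A$ is $\mathbb C^2\wedge\hat F^u$. Hence, locally uniformly in $a$,

$$\varkappa^{-k}\big[(a\oplus A^k)\hat\Lambda_-\big]\wedge\hat\Lambda_+\ \longrightarrow\ l_+(a\,l_-).\tag{19}$$

Here the vector $l_-\in\mathbb C^2$ depends linearly on $\hat\Lambda_-$, and the linear form $l_+$ depends linearly on $\hat\Lambda_+$.

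Both are nonzero for $\Lambda_-=\mathbb Ce\oplus F^u$ and $\Lambda_+=\mathbb Ce\oplus F^s$, where $0\ne e\in\mathbb C^2$. They are therefore nonzero outside proper algebraic subsets of the Lagrangian Grassmannian. The laws of $\Lambda_\pm$ do not depend on $B$, and they are absolutely continuous by Lemma 1. So, almost surely, the limit in Eq. (19) is a nonconstant holomorphic function on $\mathrm{SL}(2,\mathbb C)$ that has a zero.

By Hurwitz's theorem, the left side of Eq. (19) has a zero in a fixed compact set for large $k$. Thus, almost surely, some $\Phi\in\mathcal S$ satisfies $\Phi\Lambda_-\cap\Lambda_+\ne\{0\}$.

By countability, we can fix $B$, a column $y$, and a function $f$ as in Lemma 5 that is bounded by the true density, so that $\kappa_y>0$ with positive probability. Fatou's lemma and Eqs. (14) and (18) give $\rho(1)\ge\mathbb E\kappa_y>0$. ∎

In conclusion, we compare these results with the quasi-1D picture. Equation (1) puts about $g\sqrt\epsilon$ eigenvalues in $[1-\epsilon,1]$. It thus suggests that the best incident wavefront has a reflectance of order $g^{-2}\propto W^{-2}$. Under the assumptions of Theorem 2, the mean number is proportional to $W\epsilon$ and the best reflectance is of order $W^{-1}$. The reason is that a localized channel must satisfy two real conditions in order to be reflectionless. A similar linear density, here in the variable $\nu$, was predicted for quasiparticles in disordered superconducting wires [19].

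The same change appears in $\ln\det(1+s\,t^\dagger t)$, the quantity from which Ref. 4 obtains the intensity distributions. The mean of its $s$-derivative per channel tends to $\int\tau(1+s\tau)^{-1}d\mu$. As $s\downarrow-1$ this grows like $\rho(1)\ln[1/(1+s)]$, whereas the crystal gives a singularity $(1+s)^{-1/2}$.

There is no conflict with Refs. 6 and 7, which treat the leading order at large conductivity. Our limit is taken at fixed thickness and fixed disorder. We have not estimated $\rho(1)$, or the width at which Poisson statistics set in. The proofs do not cover leads that are free half-spaces, or slabs that are wide in two directions.

## References

1. Y. Imry, Europhys. Lett. **1**, 249 (1986).
2. A. D. Stone, P. A. Mello, K. A. Muttalib and J.-L. Pichard, in *Mesoscopic Phenomena in Solids* (North-Holland, 1991).
3. O. N. Dorokhov, Solid State Commun. **51**, 381 (1984).
4. E. Kogan and M. Kaveh, Phys. Rev. B **52**, R3813 (1995); cond-mat/9502080.
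5. Th. M. Nieuwenhuizen and M. C. W. van Rossum, Phys. Rev. Lett. **74**, 2674 (1995).
6. Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994).
7. D. Gaspard and A. Goetschy, arXiv:2609.39586.
8. D. Wang and T. Wolfs, arXiv:2610.27532.
9. H. Yılmaz, C. W. Hsu, A. Yamilov and H. Cao, Nat. Photonics **13**, 352 (2019); arXiv:1806.01917.
10. S. A. Molchanov, Commun. Math. Phys. **78**, 429 (1981).
11. N. Minami, Commun. Math. Phys. **177**, 709 (1996).
12. J. Fan and G. Zou, arXiv:2609.23389.
13. I. Ya. Goldsheid, Commun. Math. Phys. **174**, 347 (1995).
14. I. Goldsheid and S. Sodin, arXiv:2012.03017, Lemma 2.3, which builds on work of Ricci and Stein.
15. Yu. A. Brudnyi and M. I. Ganzburg, Math. USSR Izv. **7**, 345 (1973).
16. I. Ya. Goldsheid and G. A. Margulis, Russ. Math. Surveys **44**(5), 11 (1989); Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups* (Springer, 2016).
17. D. Macera and S. Sodin, arXiv:2110.00097.
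18. L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).
19. M. Titov, P. W. Brouwer, A. Furusaki and C. Mudry, Phys. Rev. B **63**, 235318 (2001).
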